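# Causal Effect Inference for Structured Treatments with Additive Noise and a Finite-State Hidden Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conditional average treatment effects (CATEs) of structured treatments when a confounder is hidden and no instrument or proxy is available. The confounder has finitely many states. The outcome is a state-specific response plus noise that is independent of the treatment given the covariates and the state. We prove three results. (i) If the treatment embedding has a density and the responses are analytic, observational data identify the CATE and the joint law of all potential outcomes. The noise laws are arbitrary and the number of states is unknown. (ii) The same holds with a treatment-dependent analytic noise scale, provided the noise laws are supersmooth. (iii) If the noise law depends only on the state, then under overlap and explicit non-degeneracy conditions, the state-specific effects can be estimated at the rate of an oracle that observes the confounder. The features may be learned, and no propensity model is needed. This rate holds at each fixed model, and we show that it cannot hold uniformly.

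## 1 Introduction

A prescribed molecule, a text or an image is a treatment with internal structure. Kaddour et al. [1] estimate the effects of such treatments by writing the outcome as a product of covariate and treatment features, plus noise. They assume that every confounder is recorded, and they name instruments and proxies as possible ways to lift this assumption. Both are hard to obtain. An instrument, for example, usually has to move every relevant direction of a high-dimensional treatment [2].

This paper shows that neither is needed in an additive-noise model whose hidden confounder is categorical, such as an unrecorded disease subtype. The subtype may influence the prescription, the treatment effect and the noise distribution. The reason is that confounding *reweights* finitely many outcome distributions, whereas a causal effect *translates* them. We prove that one operation can imitate the other only at countably many relative shifts, whatever the distributions are.

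The contributions are:

- **Splitting decomposition:** A linear relation among translates of finitely many probability laws splits along the cosets of one countable group. The same holds for affine images of supersmooth laws (Proposition 1).
- **Identification without auxiliary variables:** For treatments with a density and analytic responses, the whole counterfactual distribution is identified. With additive noise, no moment, tail, symmetry or genericity condition is used (Theorem 1).
- **Rough responses and discrete treatments:** With additive noise and Lipschitz responses, marginal effects remain identified. Effects of discrete treatments, such as graphs, are identified at the minimal number of states, under overlap, when the noise laws depend only on the state and have distinct shapes, and the differences between responses have no atoms (Theorem 2).
- **Quasi-oracle guarantee:** Under Assumptions 2 and 3, a propensity-free estimator finds the number of states and learns each state's effect at the least-squares rate of the response class (Theorem 3).

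## 2 Related Work

Statistically, our model is a finite mixture of regressions whose weights depend on the regressors. The closest work is by Kitamura and Laage [3]. They use covariate variation to identify such mixtures nonparametrically, under conditions on the moment generating or characteristic functions of the errors. Other results assume Gaussian errors [4], symmetric errors [5], or linear responses with a common error law [6]. The requirement that responses are not parallel, used in Theorems 2(b) and 3, comes from this literature. To our knowledge, identification was not known for arbitrary error laws together with arbitrary weights and an unknown number of components.

Sgouritsa et al. [7] detect finite confounders from the rank of a family of conditional distributions. Their contrast between mixing and shifting is a precursor of our argument. Appendix A discusses other approaches to hidden confounding.

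## 3 Preliminaries

### 3.1 CATEs with a Hidden Confounder

We observe independent copies of covariates $X$, a treatment $T$ and a real outcome $Y=Y(T)$. The CATE is
$$\tau(t',t,x)=\mathbb E[Y(t')-Y(t)\mid X=x].$$

**Assumption 1 (Finite hidden confounder).** There are an unobserved state $U\in[m]=\{1,\dots,m\}$ and a noise variable $\varepsilon$ such that
$$Y(t)=f_U(X,t)+s_U(X,t)\,\varepsilon,\qquad s_c>0,\qquad \varepsilon\perp T\mid X,U. \tag{1}$$
The model is *additive* if every $s_c\equiv1$.

The joint law of $(X,T,U)$ is unrestricted. A product effect with a hidden covariate is the case $f_c(x,t)=g(x,c)^\top h(t)$. In an additive model,
$$\tau(t',t,x)=\sum_c \Pr(U=c\mid X=x)\,\tau_c(t',t,x),\qquad \tau_c(t',t,x)=f_c(x,t')-f_c(x,t),$$
even if $\varepsilon$ has no mean. Compared with [1], we drop unconfoundedness, but we ask for conditional independence of the noise in place of a zero conditional mean.

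### 3.2 The Observed Mixture

We use the model in two ways. In the *stratified* setting we fix $X=x$ and put $Z=T$, so the noise laws may depend on $x$. In the *pooled* setting we assume $\varepsilon\perp(X,T)\mid U$ and put $Z=(X,T)$.

In both settings, let $w_c(z)=\Pr(U=c\mid Z=z)$. Let $q_c$ be the noise law in state $c$, and $\varphi_c$ its characteristic function. Write $\gamma_c(z)$ for the map $y\mapsto f_c(z)+s_c(z)y$, and $\gamma q$ for the image of a measure $q$ under $\gamma$. Then
$$\operatorname{Law}(Y\mid Z=z)=\sum_{c=1}^m w_c(z)\,\gamma_c(z)q_c. \tag{2}$$

Two models are *observationally equivalent* if they give the same law of the observed variables. Primes mark the ingredients of the second model. A finite measure is *supersmooth* if its Fourier transform is bounded in modulus by $Ce^{-|\xi|^\alpha}$ for some $C,\alpha>0$. Examples are Gaussian, Student and logistic laws, and any law convolved with a Gaussian.

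## 4 The Splitting Decomposition

### 4.1 Splitting a Mixture Identity

Equating two versions of (2) gives, for each $z$, a linear relation among transformed copies of a fixed finite set of laws. The following result breaks that relation into pieces.

**Proposition 1 (Splitting).** Let $q_1,\dots,q_N$ be probability laws on $\mathbb R$. Suppose that either

- **(A)** $\mathcal G$ is the group of translations, or
- **(B)** $\mathcal G$ is the group of increasing affine maps and every $q_j$ is supersmooth.

Then there is a countable subgroup $\Gamma\subset\mathcal G$ such that, for all $a_j\in\mathbb R$ and $\gamma_j\in\mathcal G$,
$$\sum_{j=1}^N a_j\gamma_jq_j=0\quad\Longrightarrow\quad\sum_{j:\ \gamma_j\in\gamma\Gamma}a_j\gamma_jq_j=0\ \text{ for every }\gamma\in\mathcal G. \tag{3}$$
(Proof in Appendix B.)

The group $\Gamma$ does not depend on the coefficients $a_j$. This is why the assignment mechanism can be left unmodelled.

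### 4.2 Identification

**Theorem 1.** Let the treatments form a connected open set $\mathcal T\subset\mathbb R^d$, and let $T$ have a density given $X$. Consider two observationally equivalent models that satisfy Assumption 1, possibly with different numbers of states. Suppose that all responses and scales in both models are real analytic in $t$, and that either

- **(A)** both models are additive, or
- **(B)** all noise laws in both models are supersmooth.

Then, for almost every $x$, the two models give the same conditional law of $\big(T,(Y(t))_{t\in\mathcal T}\big)$ given $X=x$. In particular, they give the same distribution of individual effects, and the same CATE whenever it exists. (Proof in Appendix C.)

Analytic responses include product effects whose treatment features are polynomials, Gaussian kernel expansions, or neural networks with analytic activations. The features and their number may be unknown.

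The next theorem shows what remains true without analyticity. It applies in both the stratified and the pooled setting.

**Theorem 2.** Consider two observationally equivalent additive models with $m$ and $m'$ states.

**(a)** Suppose that $Z$ has a density on an open subset of a Euclidean space and that all responses are locally Lipschitz. Then the models give the same law of $(Z,Y,\nabla f_U(Z))$.

**(b)** Let $Z$ take values in any space. Suppose that $m'\le m$, that every $w_c(Z)>0$ almost surely, and that $f_c(Z)-f_{\tilde c}(Z)$ has no atoms for $c\ne\tilde c$. Suppose also that either no two $q_c$ are translates of each other, or each $f_c(Z)-f'_j(Z)$ is almost surely constant or has no atoms. Then $m'=m$. After relabelling, there are constants $b_c$ such that $f'_c=f_c+b_c$ and $w'_c=w_c$ almost everywhere, and $q_c$ is $q'_c$ shifted by $b_c$.

**(c)** Let $Z$ take values in any space. Suppose that $f_c\equiv f$ and $f'_j\equiv f'$, so that the state affects the outcome only through the noise law. Then $f-f'$ takes at most $mm'$ values outside a null set, and this bound is attained.

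(Proof in Appendix C.)

Part (a) covers ReLU networks. Part (b), in the pooled setting, covers graphs and even binary treatments, because continuous covariates can supply the atomless differences. In part (c), if $f$ and $f'$ are continuous and the support of $Z$ is connected, then $f-f'$ is constant on that support.

## 5 Estimation without a Propensity Model

### 5.1 Estimator

**Assumption 2 (Overlap and non-parallel responses).** The model is additive and pooled. The support $\mathcal Z$ of $Z$ is a compact metric space. All $w_c\ge w_0$ for a known $w_0>0$. All $f_c$ belong to a known compact class $\mathcal F\subset C(\mathcal Z)$, bounded by $B\ge1$. For $c\ne\tilde c$, the variable $f_c(Z)-f_{\tilde c}(Z)$ has no atoms.

**Assumption 3 (Non-degeneracy).** One of the following holds.

- **(i) Fixed basis.** $\mathcal F$ lies in a finite-dimensional space $E\subset C(\mathcal Z)$ that contains the constants, and $e(Z)$ has no atoms for each non-constant $e\in E$. The noise laws are arbitrary.
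- **(ii) Learned features.** No two $q_c$ are translates, and for each $z$ the $2m$ functions $\xi\mapsto e^{\mathrm i\xi f_c(z)}\varphi_c(\xi)$ and $\xi\mapsto\xi e^{\mathrm i\xi f_c(z)}\varphi_c(\xi)$ are linearly independent over $\mathbb C$. There is no further condition on $\mathcal F$.

Gaussian noise laws with distinct variances satisfy (ii). In both cases the weights $w_c$ need only be measurable.

Let $N(\eta)$ be the sup-norm covering number of $\mathcal F$, and put $H(\eta)=\log N(\eta)+\log(2+1/\eta)$. When $\int_0^1\sqrt H<\infty$, define $r_n>0$ by
$$\int_0^{r_n}\sqrt{H(\eta)}\,d\eta=\sqrt n\,r_n^2. \tag{4}$$
This is the usual entropy rate for least squares when $U$ is observed.

Put $M=\lfloor1/w_0\rfloor$. A *candidate* $\theta$ consists of a number $k\le M$, responses $f'_1,\dots,f'_k\in\mathcal F$, noise laws $q'_1,\dots,q'_k$, and free weights $w'_{ic}\ge w_0$ with $\sum_cw'_{ic}=1$ for each observation $i$. Its residuals are
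$$R_i(\xi;\theta)=e^{\mathrm i\xi Y_i}-\sum_{c=1}^k w'_{ic}\,e^{\mathrm i\xi f'_c(Z_i)}\varphi'_c(\xi).$$

We test these residuals against functions built from $\mathcal F$. For $\zeta\in\mathbb Q^M$, let
$$\mathcal A(\zeta)=\Big\{(f-\tilde f-b)\,e^{\mathrm i\sum_c\zeta_cf^{(c)}}:\ f,\tilde f,f^{(1)},\dots,f^{(M)}\in\mathcal F,\ |b|\le2B\Big\}.$$
Enumerate $\mathbb Q^M\times\mathbb Q$ as $(\zeta^l,\xi^l)_{l\ge1}$. Let $e_1=1,e_2,\dots$ be dense in the unit ball of $C(\mathcal Z)$. Write $P_n$ for the sample average and $\|\cdot\|_n$ for the empirical $L_2$ norm. For an array $v=(v_i(\xi))$, define the seminorm
$$J(v)=\sum_{j\ge1}2^{-j}\!\int|P_n[e_jv(\xi)]|\,e^{-\xi^2}d\xi+\sum_{l\ge1}\frac{2^{-l}}{1+\|\zeta^l\|_1}\sup_{a\in\mathcal A(\zeta^l)}\frac{|P_n[a\,v(\xi^l)]|}{\|a\|_n+r_n}.$$

The estimator $\hat\theta=(\hat k,\hat f,\hat q,\hat w)$ is any measurable candidate that minimizes, to within $r_n$,
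$$J(R(\theta))+k\sqrt{r_n}. \tag{5}$$

### 5.2 Quasi-Oracle Error Bound

**Theorem 3.** Suppose that Assumptions 1–3 hold and $\int_0^1\sqrt H<\infty$. Then $\Pr(\hat k=m)\to1$ and, after relabelling,
$$\max_c\ \inf_{b\in\mathbb R}\|\hat f_c-f_c-b\|_{L_2(P_Z)}=O_P(r_n).$$
Consequently, if $T,T'$ are independent draws from $p(\cdot\mid X)$ for a new individual, then for each $c$,
$$\mathbb E\big[\{\hat\tau_c(T',T,X)-\tau_c(T',T,X)\}^2\mid\hat\theta\,\big]=O_P(r_n^2).$$
Moreover, $P_n[\hat w_c\,e]\to\mathbb E[e(Z)\mathbf 1\{U=c\}]$ in probability for every $e\in C(\mathcal Z)$. The constants depend on the true model. (Proof in Appendix D.)

For a fixed basis, or a fixed network with Lipschitz activations and bounded weights, $r_n=O(\sqrt{\log n/n})$. Next consider product effects of fixed rank whose features lie in $\beta$-Hölder balls on cubes of dimension at most $d<2\beta$. There $r_n=O(n^{-\beta/(2\beta+d)})$.

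If $f_c(x,t)=b_c(x)+g(x)^\top h(t)$, every $\tau_c$ equals $\tau$, so the rate applies to the CATE itself. In general the CATE also involves the state shares, for which no rate is claimed.

## 6 Limitations, Future Work and Potential Negative Societal Impacts

**Limitations and future work.** Three restrictions in our results cannot simply be removed.

**Proposition 2.**

**(a)** Theorem 1 fails if $U$ may be Gaussian.

**(b)** Theorem 1(B) fails if uniform noise is allowed, even with two states.

**(c)** Fix $m$, and let $T$ be uniform on $[0,1]$, with no covariates. Consider additive models with $w_c\ge1/(2m)$ and $f_c(t)=\theta_ct$, where the slopes $\theta_c\in[-1,1]$ are distinct. The minimax absolute error for $\mathbb E\,\theta_U$ is at least $c_mn^{-1/(4m-2)}$, for some $c_m>0$. The same bound holds for the set of slopes, in Hausdorff distance.

(Proof in Appendix E.)

Theorem 3 excludes parallel responses, although Theorem 1 includes them. Its rate reflects the complexity of the whole response, including the baseline. The objective (5) is non-convex, and we give no efficient algorithm or experiments. Finding a tractable estimator and the exact uniform rate are open problems.

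**Potential negative societal impacts.** The identifying information comes from the shape of the outcome distribution. A continuous confounder, or noise whose shape changes with the treatment, can therefore be mistaken for an effect. Decisions about patients should not rest on these results without subject-matter support for Assumption 1.

## 7 Conclusion

With additive noise, continuously distributed treatments and analytic responses, a finite-state hidden confounder does not prevent identification of causal effects, whatever the noise laws are. Under overlap and non-degeneracy, hiding the confounder also leaves the pointwise rate for the state-specific effects unchanged.

## A Other Related Work

**Auxiliary variables.** Proximal methods use proxies of the confounder [8]. Wang and Blei [9] proposed to exploit several simultaneous causes, and D'Amour [10] showed that this alone does not identify effects. Saha et al. [11] identify effects under a categorical confounder from proxies or from at least three conditionally independent treatments. Our results use the noise structure (1) instead, and they apply even to one scalar treatment. Linear non-Gaussian models offer another route without auxiliary variables, but they restrict the assignment equation [12].

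**Estimation.** The criterion (5) follows the adversarial approach to conditional moment restrictions [13]. The term *quasi-oracle* is from [14], where the oracle knows nuisance functions. Here it observes the confounder. A gap between pointwise and uniform rates is familiar from parametric mixtures [15].

## B Proof of Proposition 1

Let $\mathcal R=\mathbb C[\mathcal G]$ be the ring of finite formal sums of elements of $\mathcal G$. It acts on finite complex measures by taking images. Let $\mathcal N$ be the module generated by $q_1,\dots,q_N$. In each case we first show that $\mathcal N$ is *torsion-free*: if $p\nu=0$ with $0\ne p\in\mathcal R$ and $\nu\in\mathcal N$, then $\nu=0$. We then use a standard embedding of such modules.

### B.1 Translations

The Fourier transform of $p\nu$ is $\hat p\,\hat\nu$. The non-zero exponential polynomial $\hat p$ has isolated zeros, and $\hat\nu$ is continuous. So $p\nu=0$ forces $\nu=0$. The same argument shows that $\mathcal R$ is an integral domain.

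Reorder the laws so that $q_1,\dots,q_D$ is a maximal $\mathcal R$-independent subfamily. For each $j$ there is $p_j\ne0$ with $p_jq_j\in\bigoplus_{l\le D}\mathcal Rq_l$. Multiplication by $\prod_jp_j$ therefore gives an injective $\mathcal R$-linear map
$$\iota:\mathcal N\to\mathcal R^D. \tag{6}$$
An element of $\mathcal R^D$ is a finitely supported function from $\mathcal G$ to $\mathbb C^D$. Let $\Gamma$ be the group generated by the supports of $\iota(q_1),\dots,\iota(q_N)$. It is countable.

Each $\iota(\gamma_jq_j)=\gamma_j\iota(q_j)$ is supported on $\gamma_j\Gamma$. Suppose $\sum_ja_j\gamma_jq_j=0$. Apply $\iota$ and restrict to one coset. This shows that the corresponding partial sum has image zero. Injectivity of $\iota$ gives (3).

### B.2 Affine Maps

**Torsion-freeness.** Every $\nu\in\mathcal N$ is supersmooth. Suppose $p\nu=0$ with $p\ne0$. Grouping the terms by scale and rescaling $\xi$ gives
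$$\sum_{j=0}^K\rho_j(\xi)\,\hat\nu(s_j\xi)=0,\qquad1=s_0<s_1<\dots<s_K,$$
where the $\rho_j$ are non-zero finite sums of terms $ce^{\mathrm ia\xi}$ with $a$ real. If $K=0$, argue as in B.1. Otherwise,
$$|\rho_0(\xi)|\,|\hat\nu(\xi)|\le C\max_{j\ge1}|\hat\nu(s_j\xi)|. \tag{7}$$

The Turán–Nazarov inequality [16] states that such a sum $\rho$ with $L$ terms satisfies $\sup_I|\rho|\le(C|I|/|S|)^{L-1}\sup_S|\rho|$, for every interval $I$ and every $S\subset I$ of positive measure. Translating $\rho_0$ leaves the moduli of its coefficients unchanged. By equivalence of norms in finite dimension, its supremum over any unit interval is therefore bounded below by a positive constant. So for some $\beta>0$, on every unit interval $I$,
$$|\{\xi\in I:|\rho_0(\xi)|<\eta\}|\le C\eta^\beta.$$
Up to a factor 2, the same bound holds for $\xi\mapsto\rho_0(\lambda\xi)$, uniformly in $\lambda\ge1$.

Let $\Lambda_k$ be the set of products of $k$ factors from $\{s_1,\dots,s_K\}$. It has at most $(k+1)^K$ elements. By the Borel–Cantelli lemma, for almost every $\xi$ there is $c(\xi)>0$ such that
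$$|\rho_0(\lambda\xi)|\ge c(\xi)2^{-k}\quad\text{for all }k\ge0\text{ and }\lambda\in\Lambda_k.$$
Iterating (7) $k$ times at such a $\xi\ne0$ gives
$$|\hat\nu(\xi)|\le\big(C/c(\xi)\big)^k\,2^{k^2}\cdot C\exp\{-(s_1^k|\xi|)^\alpha\}\longrightarrow0.$$
Thus $\nu=0$.

**Embedding.** We use three published facts.

1. For a group $\mathcal G$ with a two-sided invariant total order, the formal series with well-ordered support form a division ring $\mathbb C((\mathcal G))$ containing $\mathbb C[\mathcal G]$ (Malcev and Neumann; see [17]).
2. If $\mathcal G$ is amenable and $\mathbb C[\mathcal G]$ has no zero divisors, then $\mathbb C[\mathcal G]$ is an Ore domain (Tamari; see [18]). It then has a division ring $\mathcal D$ of fractions $p^{-1}r$, which embeds in any division ring containing $\mathbb C[\mathcal G]$.
3. A torsion-free module $\mathcal N$ over an Ore domain embeds in $\mathcal D\otimes\mathcal N$ [19].

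The increasing affine maps form a solvable, hence amenable, group. Ordering them first by scale and then by shift gives a two-sided invariant order. Choosing a basis of $\mathcal D\otimes\mathcal N$ therefore gives an injective left $\mathcal R$-linear map
$$\iota:\mathcal N\to\mathcal D^D\subset\mathbb C((\mathcal G))^D.$$

The coordinates of the $\iota(q_j)$ are finitely many fractions $p^{-1}r$. Let $\Gamma$ be generated by the supports of all these $p$ and $r$. Since $\mathbb C((\Gamma))$ is itself a division ring, each $\iota(q_j)$ is supported on $\Gamma$. The last paragraph of B.1 now gives (3). ∎

## C Identification

Let $I$ be the disjoint union of the two sets of states. By (2), observational equivalence gives
$$\sum_{j\in I}\pm\,w_j(z)\,\gamma_j(z)q_j=0\quad\text{for almost every }z, \tag{8}$$
where the sign records the model. Let $\Gamma$ be the group from Proposition 1.

### C.1 Proof of Theorem 1

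Fix $x$. Say that $j,l\in I$ have the same *type* if $\gamma_j(t)^{-1}\gamma_l(t)$ does not depend on $t$. This is an equivalence relation.

If $j$ and $l$ have different types, then $t\mapsto\gamma_j(t)^{-1}\gamma_l(t)$ is a non-constant analytic map on a connected open set. Each of its level sets is Lebesgue-null. Since $\Gamma$ is countable, the map takes values in $\Gamma$ only on a null set.

So for almost every $t$, indices whose maps $\gamma_j(t)$ lie in a common coset of $\Gamma$ have the same type. By (3), the sum (8) vanishes over each type separately. This says that the two models give the same joint law of $T$, $Y$ and the type of $U$.

On the event $U=j$,
$$Y(t')=\gamma_j(t')\,\gamma_j(T)^{-1}Y\qquad\text{for all }t'.$$
If $\gamma_l(t)=\gamma_j(t)\gamma$ for a fixed $\gamma$, replacing $j$ by $l$ leaves this formula unchanged. Hence all potential outcomes are the same function of $(T,Y,\text{type})$ in both models. ∎

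### C.2 Proof of Theorem 2

Here $\Gamma$ is a countable subgroup of $\mathbb R$.

**(a)** The gradient of a locally Lipschitz function vanishes almost everywhere on each level set. So for almost every $z$, and all $j,l\in I$, the relation $f_j(z)-f_l(z)\in\Gamma$ implies $\nabla f_j(z)=\nabla f_l(z)$. By (3), the sum (8) vanishes over the indices with any given gradient. This is the claim.

**(b)** For almost every $z$, the values $f_1(z),\dots,f_m(z)$ lie in distinct cosets of $\Gamma$. Since $w_c(z)>0$, (3) shows that each of these cosets contains some $f'_j(z)$. As $m'\le m$, we get $m'=m$ and a bijection between the states, which may depend on $z$. For a matched pair $(c,j)$,
$$w_c(z)\,\gamma_c(z)q_c=w'_j(z)\,\gamma'_j(z)q'_j.$$
Thus $w_c(z)=w'_j(z)$, and $q_c$ is $q'_j$ shifted by $f'_j(z)-f_c(z)$. No probability law is invariant under a non-zero shift. So this difference equals one constant wherever the pair is matched.

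Discard the pairs that are matched only on a null set. Suppose some $j$ remains matched with two states $c\ne\tilde c$. Then $q_c$ and $q_{\tilde c}$ are translates, which the first alternative excludes. Under the second alternative, $f'_j-f_c$ and $f'_j-f_{\tilde c}$ are both almost surely constant, so $f_c(Z)-f_{\tilde c}(Z)$ has an atom, which is also excluded. Hence the bijection does not depend on $z$.

**(c)** For $0\ne\nu\in\mathcal N$, let $\ell(\nu)$ be the smallest point in the support of $\iota(\nu)$, with $\iota$ from (6). Shifting $\nu$ by $b$ adds $b$ to $\ell(\nu)$. Measures with distinct values of $\ell$ are linearly independent. So $\ell$ takes at most $m$ values on the span of the $q_c$, and at most $m'$ on the span of the $q'_j$. By (8),
$$f(z)-f'(z)=\ell\Big(\sum_jw'_j(z)q'_j\Big)-\ell\Big(\sum_cw_c(z)q_c\Big),$$
which takes at most $mm'$ values.

For sharpness, let $Z=(c,j)$ be uniform on $[m]\times[m']$, and let $Y\sim N(0,1)$ be independent of $Z$. One model has $U=c$, $q_c=N(c,1)$ and $f=-c$. Another has $U'=j$, $q'_j=N(mj,1)$ and $f'=-mj$. The difference $mj-c$ takes $mm'$ values. ∎

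## D Quasi-Oracle Rate

### D.1 Proof Strategy

Let $\theta^*$ be the true candidate, with weights $w_c(Z_i)$. Put
$$\eta_n=2J(R(\theta^*))+r_n,\qquad V=R(\theta^*)-R(\hat\theta).$$
The array $V_i(\xi)$ is the fitted conditional characteristic function at $Z_i$ minus the true one.

We show that $\eta_n=O_P(r_n)$ and obtain consistency from Theorem 2(b). We then test $V$ against functions that cancel the weight errors exactly. One family of tests controls the noise laws, and a second controls the responses. Constants may depend on the true model.

### D.2 The Criterion at the Truth

Given $Z_1,\dots,Z_n$, the residuals $R_i(\xi;\theta^*)$ are independent, centred and bounded by 2. So the first sum in $J$ has expectation $O(n^{-1/2})$. By (4) and monotonicity, $H(r_n)\le nr_n^2$. In particular, $n^{-1/2}=O(r_n)$.

With $L=C(1+\|\zeta\|_1)\ge1$, the class $\mathcal A(\zeta)$ has a sup-norm $L\eta$-net of log-size at most $CH(\eta)$. Take $\eta=r_n$, and let $a_0$ be the net point nearest to $a$. The sub-Gaussian maximal inequality and Dudley's entropy bound give
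$$\mathbb E\max_{a_0}\frac{|P_n[a_0R(\xi;\theta^*)]|}{\|a_0\|_n}\le Cr_n,\qquad\mathbb E\sup_a|P_n[(a-a_0)R(\xi;\theta^*)]|\le CLr_n^2,$$
with $0/0=0$. Since $\|a_0\|_n\le L(\|a\|_n+r_n)$, each supremum in $J$ has expectation at most $CLr_n$. Summing gives $\mathbb E\,\eta_n\le Cr_n$.

Every subsequence therefore has a further subsequence along which, almost surely,
$$\eta_n=o(\sqrt{r_n})\quad\text{and the empirical law of }(Z_i,w(Z_i))\text{ converges weakly to the true law}. \tag{9}$$
We fix a sequence of samples satisfying (9). It suffices to prove the conclusions along a further subsequence of any subsequence of it, with a constant that does not depend on the sequence.

### D.3 Consistency

Comparing $\hat\theta$ with $\theta^*$ in (5) shows that eventually $\hat k\le m$ and
$$J(V)\le\eta_n+(m-\hat k)\sqrt{r_n}\to0. \tag{10}$$

Pass to a subsequence along which $\hat k$ is constant, each $\hat f_c$ converges uniformly to some $f'_c\in\mathcal F$, and the measures $\hat w_c\,dP_n$ converge weakly. Their limits have the form $w'_c\,dP_Z$, with $w'_c\ge w_0$ and $\sum_cw'_c=1$.

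Let $Q_n$ be the fitted marginal law of $Y$. By the term $e_1=1$ in $J$, its characteristic function converges in $L_1[-1,1]$ to that of $Y$. The inequality
$$Q_n(|y|>2/u)\le u^{-1}\int_{-u}^u(1-\operatorname{Re}\hat Q_n)$$
shows that $(Q_n)$ is tight. Since $\hat w_{ic}\ge w_0$ and $|\hat f_c|\le B$, each sequence $\hat q_c$ is tight too. We may assume that it converges weakly to some $q'_c$.

By (10) and Fatou's lemma, for every $j$ and almost every $\xi$,
$$\int e_j\Big(\sum_cw'_ce^{\mathrm i\xi f'_c}\varphi'_c(\xi)-\sum_cw_ce^{\mathrm i\xi f_c}\varphi_c(\xi)\Big)dP_Z=0.$$
Continuity in $\xi$ and density of $(e_j)$ show that the limit model is observationally equivalent to the true one. Theorem 2(b) applies under either part of Assumption 3. Hence $\hat k=m$, and (10) becomes $J(V)\le\eta_n$.

After relabelling, $w'_c=w_c$ almost everywhere, which proves the claim about the weights. Also, $f'_c-f_c$ is constant almost everywhere, hence on all of $\mathcal Z$ by continuity. This relabelling eventually minimizes the error in Theorem 3, because the true responses are not parallel.

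### D.4 Choosing Frequencies

For a finite set $\Xi\subset\mathbb R$, let $A(z)$ be the $|\Xi|\times2m$ matrix with columns
$$\big(e^{\mathrm i\xi f_c(z)}\varphi_c(\xi)\big)_{\xi\in\Xi},\qquad\big(\mathrm i\xi\,e^{\mathrm i\xi f_c(z)}\varphi_c(\xi)\big)_{\xi\in\Xi},\qquad c\in[m].$$
Put $G(z)=\det(A(z)^*A(z))\ge0$. Choose $u>0$ such that no $\varphi_c$ vanishes on $(0,u)$.

Let $\Sigma$ be the set of maps $\sigma:[2m+1]\to[m]$ that take one value, called $c(\sigma)$, three times and every other value twice. For $S=(\xi_1,\dots,\xi_{2m+1})$, define
$$\chi_\sigma(z)=\exp\Big(\mathrm i\sum_l\xi_lf_{\sigma(l)}(z)\Big),\qquad W(S)_{\sigma'\sigma}=\mathbb E\big[w_{c(\sigma)}(Z)\,\chi_\sigma(Z)\,\overline{\chi_{\sigma'}(Z)}\big].$$

**Lemma 1.** There is a finite set $\Xi\subset\mathbb Q$, with at least $2m+1$ points in $(0,u)$, such that $W(S)$ is invertible for every tuple $S$ of distinct points of $\Xi$. Under Assumption 3(ii), it can be chosen so that also $\min_zG(z)>0$.

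*Proof.* The diagonal entries of $W(S)$ are at least $w_0$. As a function of $S$, an off-diagonal entry is the Fourier transform of a weighted law of the vector $(f_{\sigma(l)}(Z)-f_{\sigma'(l)}(Z))_l$. This measure has no atoms, by Assumption 2. By Wiener's lemma, the mean squared modulus of its Fourier transform over $[-R,R]^{2m+1}$ tends to zero as $R\to\infty$.

So $W(S)$ is strictly diagonally dominant for some $S$. Its determinant is analytic in $S$, and hence non-zero on an open dense set.

Under Assumption 3(ii), each $z$ has finitely many frequencies at which $A$ has full column rank, and these work in a neighbourhood of $z$. By compactness, one finite set works for all $z$, and it still works after a small perturbation. Under Assumption 3(i), start from the empty set. In both cases, add $2m+1$ points of $(0,u)$, and perturb all the points to rationals that satisfy the finitely many open dense conditions on $W$. ∎

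Fix this $\Xi$, and regard functions of $\xi$ as vectors in $\mathbb C^\Xi$. For vectors $\kappa_1,\dots,\kappa_m$ and scalars $v_c$, Laplace expansion by column blocks on the rows $S$ gives
$$\det\Big[A(z),\ \sum_cv_c\,e^{\mathrm i\xi f_c(z)}\kappa_c\Big]_S=\sum_{\sigma\in\Sigma}v_{c(\sigma)}\,K_{S,\sigma}(\kappa)\,\chi_\sigma(z). \tag{11}$$
With $c=c(\sigma)$, the coefficient $K_{S,\sigma}(\kappa)$ is, up to sign, a product of minors. One factor is the $3\times3$ minor of $[\varphi_c,\mathrm i\xi\varphi_c,\kappa_c]$ on the rows $\sigma^{-1}(c)$. The others are the $2\times2$ minors of $[\varphi_j,\mathrm i\xi\varphi_j]$ on the rows $\sigma^{-1}(j)$, for $j\ne c$.

Any three points of $\Xi$ can be completed by $2m-2$ further points of $(0,u)$, where all these $2\times2$ minors are non-zero. So every $3\times3$ minor is bounded by a constant times some $|K_{S,\sigma}(\kappa)|$. If each $\kappa_c$ is orthogonal to $\varphi_c$ and $\mathrm i\xi\varphi_c$, the Cauchy–Binet formula gives
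$$|\kappa|:=\sum_c\|\kappa_c\|_2\le C\max_{S,\sigma}|K_{S,\sigma}(\kappa)|. \tag{12}$$

It follows that $G(Z)>0$ with positive probability. Otherwise (11), with $v_c=w_c(z)$, would vanish almost surely for every $\kappa$. Invertibility of $W(S)$ would then force all $K_{S,\sigma}(\kappa)=0$, which contradicts (12) for non-zero $\kappa$ orthogonal as above.

### D.5 Linearization

Let $\Delta_c=\hat f_c-f_c-b_c$, where $b_c$ is chosen so that
$$P_n[G\,\hat w_c\,\Delta_c]=0. \tag{13}$$
This is possible for large $n$. Since $b_c$ is a weighted mean of $\hat f_c-f_c$, we have $|b_c|\le2B$.

Let $\tilde\varphi_c$ be the characteristic function of $\hat q_c$ shifted by $b_c$. By D.3, $\|\Delta_c\|_\infty\to0$ and $\tilde\varphi_c\to\varphi_c$ on $\Xi$. Write
$$\tilde\varphi_c=\beta_c\varphi_c+\lambda_c\,\mathrm i\xi\varphi_c+\kappa_c,$$
with $\beta_c,\lambda_c\in\mathbb C$ and $\kappa_c$ orthogonal to $\varphi_c$ and $\mathrm i\xi\varphi_c$. Uniformly over $\mathcal Z$,
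$$e^{\mathrm i\xi\Delta_c}\tilde\varphi_c=\tilde\varphi_c+\Delta_c\,\mathrm i\xi\varphi_c+o(1)|\Delta_c|.$$
Evaluating all functions at $Z_i$, we obtain
$$V_i=\sum_ce^{\mathrm i\xi f_c}\Big[(\beta_c\hat w_{ic}-w_c)\varphi_c+\hat w_{ic}(\lambda_c+\Delta_c)\,\mathrm i\xi\varphi_c+\hat w_{ic}\kappa_c\Big]+o(1)\sum_c|\Delta_c|. \tag{14}$$
The weight errors need not be small, but they lie in the column space of $A(Z_i)$. Put $d_n=\sum_c\|\Delta_c\|_n$.

### D.6 Bounding the Noise Error

Consider $P_n\big[\overline{\chi_{\sigma'}}\,\det[A,V]_S\big]$. Expanding along the last column writes it as a fixed finite combination of terms $P_n[e^{\mathrm i\sum_c\zeta_cf_c}V(\xi)]$, with rational $\zeta$ and $\xi$. These test functions belong to the classes $\mathcal A(\zeta)$: take $f=\tilde f$ and $b=-1$, and pad $\zeta$ with zeros. Since $J(V)\le\eta_n$, the quantity is $O(\eta_n)$.

The determinant removes the part of (14) that lies in the column space of $A$. So (11) gives
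$$\sum_\sigma P_n\big[\hat w_{c(\sigma)}\chi_\sigma\overline{\chi_{\sigma'}}\big]K_{S,\sigma}(\kappa)=O(\eta_n)+o(d_n)\qquad\text{for all }\sigma'\in\Sigma.$$
By D.3, the matrix on the left converges to the invertible matrix $W(S)$. Then (12) yields
$$|\kappa|\le C\eta_n+o(d_n). \tag{15}$$

### D.7 Bounding the Response Error

Let $\psi_c(z)$ be the row of $\operatorname{adj}(A^*A)A^*$ that corresponds to the column $\mathrm i\xi e^{\mathrm i\xi f_c}\varphi_c$. Its product with that column is $G$, and its product with every other column of $A$ is zero.

The entries of $\psi_c$ are fixed finite combinations of functions $e^{\mathrm i\sum_j\zeta_jf_j}$ with rational $\zeta$. Multiplying such a function by $\Delta_c$ gives an element of $\mathcal A(\zeta)$. Hence
$$|P_n[\Delta_c\,\psi_cV]|\le C\eta_n(d_n+r_n).$$
On the other hand, (14) gives
$$P_n[\Delta_c\,\psi_cV]=P_n[G\,\hat w_c\,\Delta_c(\lambda_c+\Delta_c)]+O(|\kappa|\,d_n)+o(d_n^2).$$
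The term with $\lambda_c$ vanishes by (13). Using $\hat w_{ic}\ge w_0$ and (15),
$$P_n[G\Delta_c^2]\le C\eta_n(d_n+r_n)+o(d_n^2). \tag{16}$$

For large $n$, the left side is at least a fixed positive multiple of $\|\Delta_c\|_n^2$. Under Assumption 3(ii), this follows from $\min G>0$. Under Assumption 3(i), we have $\Delta_c\in E$, and a non-zero element of $E$ vanishes only on a null set. So $e\mapsto\mathbb E[G(Z)e(Z)^2]$ is positive definite on the finite-dimensional space $E$, and its empirical version converges to it by (9).

Summing (16) over $c$ and using $r_n\le\eta_n$ gives $d_n\le C\eta_n$ for large $n$. By D.2, the empirical error is $O_P(r_n)$.

It remains to pass to the population norm. The functions $f-\tilde f-b$ with $|b|\le2B$ have a $3r_n$-net of log-size at most $Cnr_n^2$. Bernstein's inequality and a union bound over this net show that, with probability tending to one, every such function satisfies $\|\Delta\|_{L_2(P_Z)}\le C(\|\Delta\|_n+r_n)$. This proves the first bound of Theorem 3. The second follows from
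$$\mathbb E\{\Delta_c(X,T')-\Delta_c(X,T)\}^2=2\,\mathbb E\operatorname{Var}(\Delta_c(X,T)\mid X)\le2\|\Delta_c\|^2_{L_2(P_Z)}.\qquad∎$$

## E Proof of Proposition 2

**(a)** Let $U,N_1,N_2$ be independent standard Gaussians, and let $T=U+N_1$. The model $Y(t)=2U+N_2$ has no effect. The model $Y(t)=t+\sqrt3N_2$ has slope one. Both give $Y\mid T\sim N(T,3)$.

**(b)** Let $T$ and $\varepsilon$ be independent and uniform on $(0,1)$. The model $Y(t)=\varepsilon$ has no effect. In a second model, let $\Pr(U=1\mid T=t)=t$, with $\varepsilon$ independent of $(T,U)$. Put $Y(t)=t\varepsilon$ if $U=1$, and $Y(t)=t+(1-t)\varepsilon$ if $U=2$. Again $Y$ is uniform given $T$, but the average effect is $(t'-t)/2$.

**(c)** Let $q$ be the logistic density. It satisfies $|q^{(j)}|\le C_jq$ and $q(y-s)\le e^{|s|}q(y)$. For a small $\rho>0$, the functions
$$q_c=q+\rho\,q^{(c)}\quad(c<m),\qquad q_m=q-\rho\sum_{c<m}q^{(c)}$$
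are probability densities. Any $q+\sum_{1\le c<m}a_cq^{(c)}$ with small coefficients $a_c$ is a mixture of them, with all weights at least $1/(2m)$.

The Padé approximant of the exponential gives real polynomials $P,Q$ of degree $m-1$ with $P(0)=Q(0)=1$ and $e^{-s}Q(s)-P(s)=O(s^{2m-1})$. Write $\partial=d/dy$. For small $\theta>0$, consider two models:

- all slopes equal $\theta$, and the noise density given $T=t$ is $Q(\theta t\partial)q$;
- all slopes equal $0$, and the noise density given $T=t$ is $P(\theta t\partial)q$.

With $s=\theta t$, their outcome densities differ by
$$[Q(s\partial)q](y-s)-[P(s\partial)q](y).$$
All derivatives of this expression in $s$ of order less than $2m-1$ vanish at $s=0$. By Taylor's theorem it is at most $C\theta^{2m-1}q(y)$ in absolute value. Both densities are at least $q/2$ for small $\theta$. So the $\chi^2$ divergence for one observation is at most $C\theta^{4m-2}$.

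Take $\theta=cn^{-1/(4m-2)}$, with $c$ small enough that the two sample laws are within $1/4$ in total variation. Perturb the slopes to make them distinct. For fixed $n$, a small enough perturbation keeps the distance below $1/2$ and keeps every slope of one model at least $\theta/2$ from every slope of the other. Le Cam's two-point bound gives both claims. ∎
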